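\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Sharp Tail Factors for SGD under $\beta$-Heavy-Tailed Gradient Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

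\begin{document}
\maketitle

\begin{abstract}
\noindent Without clipping, the error of stochastic gradient descent (SGD) is
usually expected to have the same tail as its gradient noise. For
$\beta$-heavy-tailed noise, Tong, Ikeda and Kawasumi prove guarantees that
carry the corresponding factor $\exp(2\log^{1/\beta}(T/\delta))$ under every
learning-rate schedule. We determine how far this factor can be lowered under
their assumptions. Smoothness of the individual losses forces a failure to be
built up from repeated large gradients, and the cubes of the step sizes decide
how many are needed. We prove an upper bound for all nonincreasing schedules,
and lower bounds from one-dimensional examples. For step sizes $t^{-a}$, the
optimal factor is $\exp(\Theta(\log^{1/\gamma}(1/\delta)))$, where
$\gamma=\beta$ for $0<a<1/3$, $\gamma=\beta+1$ for $a=1/3$, and
$\gamma=\beta+1/(1-a)$ for $1/3<a<1$. For constant and cosine schedules of
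order $T^{-1/2}$, the rate $T^{-1/2}$ holds with no dependence on $\delta$
until $\log(1/\delta)$ reaches the order $T^{1/4}\log^\beta T$, and this
threshold is sharp.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A high-probability analysis of SGD converts an assumption on the tail of the
gradient noise into a bound on the tail of the optimization error.
\citet{tong2026} carry this out for the $\beta$-heavy-tailed class of
\citet{chamakh2021}. Its tails are at most of order $\exp(-\log^\beta x)$,
and it contains the lognormal laws when $1<\beta<2$. For a smooth nonconvex
empirical risk $F$ and nonincreasing step sizes $\eta_t$, their Theorem~3.1
states that, with probability $1-\delta$,
\begin{equation}
  Y_T:=\sum_{t\le T}\eta_t\|\nabla F(w_t)\|^2
  =\cO\Big(\exp\big(2\log^{1/\beta}(T/\delta)\big)
  \Big(\log(e/\delta)+\sum_{t\le T}\eta_t^2\Big)\Big).
  \label{eq:source}
\end{equation}
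The exponential is called the tail factor. It is the squared size of the
largest noise value allowed at confidence $1-\delta$. It is the same for all
schedules, and it reappears in their other guarantees.

The factor looks unavoidable, since one large gradient should be able to undo
a whole run. Two standing assumptions of \citet{tong2026} obstruct this
argument: each sample loss is smooth, and the sample gradients are bounded at
the initial point. The noise can therefore be large only when the iterate is
far from its initialization. To get far, the iterate must either be pushed by
earlier noise or descend a long slope, and a tall slope must first be climbed
with the help of noise. A failure is thus the result of a feedback loop. We
compute the gain of this loop, and find that the tail of $Y_T$ is often much
lighter than that of the noise.

\paragraph{Contributions.}
\begin{itemize}
\item For every nonincreasing schedule, we show that $N$ large noise values
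  multiply the bound on $Y_T$ by at most $\exp(\cO(\cA(N)))$, where
  \begin{equation}
    \cA(N):=\sum_{t\le N}\eta_t+N^{2/3}\Big(\sum_{t>N}\eta_t^3\Big)^{1/3}.
    \label{eq:A}
  \end{equation}
  This gives a tail factor that depends on the schedule
  (Theorem~\ref{thm:upper}). In the far tail its logarithm has the optimal
  order for every such schedule (Theorem~\ref{thm:every}).
\item For step sizes $t^{-a}$ we find the exact worst-case tail index of
  $Y_T$ (Theorem~\ref{thm:poly}). It is discontinuous from both sides at
  $a=1/3$. For $1/\sqrt t$ decay it equals $\beta+2$.
\item For constant and cosine schedules of order $T^{-1/2}$, we find the
  logarithm of the worst-case failure probability up to a constant factor
  (Theorem~\ref{thm:flat}). The probability is stretched-exponentially small
  in $T$, although no clipping is used.
\end{itemize}

\paragraph{Organization.} After the review in Section~\ref{sec:related},
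Section~\ref{sec:setup} fixes the problem class. Section~\ref{sec:main}
states the general bounds and then specializes them. The appendices contain
the proofs.

\subsection{Related Work}
\label{sec:related}

\paragraph{High-probability guarantees for SGD.}
Bounds of the type \eqref{eq:source} were proved for sub-Weibull noise by
\citet{li2022} and \citet{madden2024}. Under finite moments, \citet{wu2026}
obtains Nagaev bounds that separate a variance term from a term due to a
single shock. In all these bounds the dependence on $\delta$ is at least as
heavy as the noise. One-outlier examples show that such a dependence is
necessary for general oracles \citep{sadiev2023,wu2026}. These examples use
additive noise that is not bounded by a fixed constant, which
Assumption~\ref{asm:smooth} excludes. For bounded noise, bounded gradients
and $1/\sqrt t$ decay, \citet{armacki2026} bound the failure probability by
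$\exp(-\Omega(T/\log T))$. They use clipping to treat heavy tails.

\paragraph{Noise that grows with the iterate.}
Multiplicative noise can create heavy tails \citep{hodgkinson2021}. For
contractive stochastic approximation with step sizes $t^{-a}$, $a<1$,
\citet{chen2023} rule out Weibull tails, and \citet{agrawal2026} exhibit
tails between Weibull and Pareto. Our example for $a>1/3$ uses the same
mechanism, an initial run of expansive steps. \citet{wu2026} couples descent
with displacement when the noise moments grow with the distance travelled,
and takes steps small enough to absorb the feedback. In our setting the
moments are uniformly bounded and only the support of the noise grows, and we
need the exact gain of the feedback. The other examples climb the teeth of an
asymmetric sawtooth, a shape familiar from ratchet models
\citep{reimann2002}.

\paragraph{Interpolation functionals and tails.}
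Expression \eqref{eq:A} is the formula of \citet{holmstedt1970} for the
$K$-functional of the pair $(\ell^1,\ell^3)$ at $N^{2/3}$, up to constants.
Its role here resembles that of the $(\ell^1,\ell^2)$ functional in the tails
of Rademacher sums \citep{montgomery1990}. Our proofs use no interpolation
theory.

\section{Problem Setup}
\label{sec:setup}

\subsection{Notation}

Write $[n]=\{1,\dots,n\}$ and $\Psi_\beta(x)=\exp(\log^\beta(1+x))-1$. A
\emph{problem} consists of the differentiable losses
$\ell_i=\ell(\cdot\,;z_i):\RR^d\to\RR$ of a dataset $S=(z_1,\dots,z_n)$. Both
$n$ and $d$ are arbitrary. The empirical risk is $F=\frac1n\sum_i\ell_i$. SGD
is the recursion
\[
  w_1=0,\qquad w_{t+1}=w_t-\eta_t\nabla\ell_{j_t}(w_t)\quad(t\in[T]),
\]
with $j_1,j_2,\dots$ independent and uniform on $[n]$. Let
$\cF_t=\sigma(j_1,\dots,j_t)$ and
\[
  g_t=\nabla F(w_t),\qquad \epsilon_t=\nabla\ell_{j_t}(w_t)-g_t,\qquad
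  Y_t=\sum_{s\le t}\eta_s\|g_s\|^2,\qquad \Sigma_k=\sum_{t\le T}\eta_t^k .
\]
For a set $I$ of times, $\eta(I)=\sum_{t\in I}\eta_t$. In sums such as
\eqref{eq:A}, $\eta_t=0$ for $t>T$.

\subsection{Noise Model and Assumptions}

Fix $\beta>1$ and $K,b',\Delta_0,G>0$. Dividing the losses by their
smoothness constant $b$ and multiplying the step sizes by $b$ does not change
the iterates, so we take $b=1$. A \emph{schedule} is then a sequence
$1/2\ge\eta_1\ge\dots\ge\eta_T\ge0$ with $\eta_1>0$. The following
assumptions are those of \citet{tong2026}, stated for the given dataset.

\begin{assumption}[$\beta$-heavy-tailed noise]
\label{asm:noise}
$\EE[\Psi_\beta(\|\epsilon_t\|/K)\mid\cF_{t-1}]\le1$ for all $t\in[T]$.
\end{assumption}

\begin{assumption}[Smoothness and initialization]
\label{asm:smooth}
Each $\nabla\ell_i$ is $1$-Lipschitz and $\|\nabla\ell_i(0)\|\le b'$. The
risk $F$ attains its minimum $F^\star$, and $F(0)-F^\star\le\Delta_0$.
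\end{assumption}

\begin{assumption}[Gradient cap]
\label{asm:cap}
$\eta_t\|g_t\|\le G$ for all $t\in[T]$, on every run.
\end{assumption}

A problem is \emph{admissible} if it satisfies the first two assumptions, and
\emph{capped} if it satisfies all three. None of our upper bounds needs the
cap. Assumption~\ref{asm:smooth} implies
\begin{equation}
  \|\nabla\ell_i(w)\|\le b'+\|w\|,\qquad
  \|\epsilon_t\|\le2(b'+\|w_t\|),\qquad
  b'+\|w_t\|\le b'e^{\eta([t-1])}.
  \label{eq:growth}
\end{equation}

\begin{remark}[The dataset is fixed]
Probabilities refer to the indices $j_t$. The proof of \eqref{eq:source}
applies to each capped problem in this sense. Requiring
Assumption~\ref{asm:noise} for almost every i.i.d.\ dataset is much more
restrictive, and Proposition~\ref{prop:none} treats that version.
Theorems~\ref{thm:upper}--\ref{thm:flat} also hold for online SGD, with $F$
the population risk. Indeed, their upper bounds never use that $n$ is finite,
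and their examples are online problems for the uniform law on $S$.
\end{remark}

\section{Main Results}
\label{sec:main}

For $\delta\in(0,1)$ put $L=\log(6/\delta)$. Constants $c,C$, and those in
$\cO(\cdot)$ and $\asymp$, depend only on $\beta,K,b',\Delta_0,G$, and on
$a,\eta_0,\kappa$ where these appear.

\subsection{Bounds for an Arbitrary Schedule}

Besides $\cA(N)$ we use the simpler quantity
$\cA'(N):=N\max_t\eta_t\sqrt{1+\eta([t])}$.

\begin{theorem}
\label{thm:upper}
For every schedule, admissible problem, $\delta\in(0,1)$ and integer $N\ge0$,
with probability at least $1-\delta$,
\[
  Y_T+\frac{\max_{t\le T+1}\|w_t\|^2}{1+\Sigma_1}
  \le CL^2(1+\Sigma_2)\exp\Big(2\Big(\frac L{N+1}\Big)^{1/\beta}
  +18\min\{\cA(N),\cA'(N)\}\Big).
\]
\end{theorem}

The choice $N=0$ gives the tail factor of \eqref{eq:source} with $T$ removed.
A larger $N$ discards the $N$ largest noise values and pays for them through
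$\cA(N)$. H\"older's inequality gives
\begin{equation}
  \cA(N)\le2N^{2/3}\Sigma_3^{1/3}.
  \label{eq:cube}
\end{equation}
Hence for every schedule with bounded $\Sigma_3$, the choice
$N=\lfloor L^{3/(2\beta+3)}\rfloor$ lowers the exponent $1/\beta$ to
$1/(\beta+3/2)$. The tail factor enters the generalization bounds of
\citet[Theorems~3.3 and~3.4]{tong2026} only through the two quantities on the
left, so those bounds improve as well.

The next theorem shows that optimizing over $N$ gives the right exponent. Let
\[
  \Phi:=\inf_{N\ge0}\Big\{\Big(\frac L{N+1}\Big)^{1/\beta}+\cA(N)\Big\}.
\]

\begin{theorem}
\label{thm:every}
There are $c,C>0$ such that, for every schedule and every $\delta$ with
$\Phi\ge C(\log(2T)+\Sigma_3)$:
\begin{enumerate}
\item[(i)] every admissible problem has $\PP(Y_T>e^{C\Phi})\le\delta$;
\item[(ii)] some admissible problem with $d=1$ has
  $\PP(Y_T\ge e^{c\Phi})>\delta$.
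\end{enumerate}
\end{theorem}

The condition on $\Phi$ confines this theorem to the far tail. For the usual
schedules we now treat the levels between the typical bound $1+\Sigma_2$ and
the level $\Sigma_1$, at which the average $Y_T/\Sigma_1$ is no longer small.
The examples for these levels also satisfy the cap.

\subsection{Learning-Rate Decay}

Let $Q_T(y)$ be the supremum of $\PP(Y_T\ge y)$ over all admissible problems.

\begin{theorem}
\label{thm:poly}
Let $\eta_t=\eta_0t^{-a}$ with $\eta_0\in(0,1/2]$ and $a\in(0,1)$, and set
\[
  \gamma=\begin{cases}
    \beta, & a<1/3,\\
    \beta+1, & a=1/3,\\
    \beta+\frac1{1-a}, & a>1/3.
  \end{cases}
\]
For each $\kappa\in(0,1)$ there are $c,C,y_0>0$ such that, for all $T$ and
all $y\ge y_0$,
\begin{align*}
  Q_T(y)&\le\exp(-c\log^\gamma y) &&\text{if } y\ge(1+\Sigma_2)^{1+\kappa},\\
  Q_T(y)&\ge\exp(-C\log^\gamma y) &&\text{if } y\le\Sigma_1^{1-\kappa}.
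\end{align*}
The lower bound is attained by a capped problem with $d=1$.
\end{theorem}

For small $\kappa$ and large $T$ the two ranges overlap. This identifies the
best tail factor.

\begin{corollary}
\label{cor:factor}
For the schedule of Theorem~\ref{thm:poly}, let $\cE(\delta)$ be the least
number such that $Y_T\le\cE(\delta)(1+\Sigma_2)$ with probability at least
$1-\delta$, for all $T$ and all capped problems. Then
$\log\cE(\delta)\asymp\log^{1/\gamma}(1/\delta)$ as $\delta\to0$. The same
holds for admissible problems.
\end{corollary}

The threshold $1/3$ has a simple explanation. By spending an amount $E$ of
risk, the iterate can travel a distance $\sqrt{E\,\eta([t])}$ by time $t$.
From there, one outlier can move it by $\eta_t$ times this distance, and so
lift it to a height of order $\eta_t^2\eta([t])E\asymp t^{1-3a}E$. If
$a<1/3$, one outlier gains a polynomial factor. If $a=1/3$, a bounded number
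of outliers gains a constant factor, and order $\log y$ of them are needed to
reach level $y$. If $a>1/3$, waiting is a loss, and it is best to draw order
$\log^{1/(1-a)}y$ outliers at the start. Each outlier has probability
$\exp(-\Theta(\log^\beta y))$.

\subsection{Constant and Cosine Schedules}

The next result covers the constant schedule $\eta_t=\eta_0/\sqrt T$ and the
cosine schedule $\eta_t=\frac{\eta_0}{2\sqrt T}(1+\cos\frac{\pi t}T)$.

\begin{theorem}
\label{thm:flat}
Fix $\eta_0>0$. There is $y_0$ such that, for every schedule with
$\eta_1\le\eta_0/\sqrt T$ and $\eta_t\ge\eta_0/(2\sqrt T)$ for $t\le T/2$,
\[
  -\log Q_T(y)\asymp T^{1/4}\,\log^\beta T\,\log^{3/2}y
  \qquad\text{for } y_0\le y\le\Sigma_1 .
\]
The lower bound on $Q_T(y)$ is attained by a capped problem with $d=1$.
\end{theorem}

Thus $Y_T/\Sigma_1=\cO(T^{-1/2})$ holds with probability $1-\delta$,
uniformly over problems, exactly when
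$\log(1/\delta)=\cO(T^{1/4}\log^\beta T)$. Table~\ref{tab:schedules} collects
the results. Its last two rows have nearly the same guarantee in
\eqref{eq:source}. Yet at $y=T^{1/4}$ their worst-case failure probabilities
are $\exp(-\Theta(\log^{\beta+2}T))$ and
$\exp(-\Theta(T^{1/4}\log^{\beta+3/2}T))$, respectively.

\begin{table}[ht]
\caption{Worst-case tails in the ranges of Theorems~\ref{thm:poly}
and~\ref{thm:flat}. In each row, \eqref{eq:source} certifies at most the
order $\log^\beta y$.}
\label{tab:schedules}
\begin{center}
\begin{tabular}{ll}
\toprule
Schedule & Order of $-\log Q_T(y)$\\
\midrule
$t^{-a}$, $0<a<1/3$ & $\log^\beta y$\\
$t^{-1/3}$ & $\log^{\beta+1}y$\\
$t^{-a}$, $1/3<a<1$ & $\log^{\beta+1/(1-a)}y$\\
$1/\sqrt t$ & $\log^{\beta+2}y$\\
Constant or cosine, of order $T^{-1/2}$ & $T^{1/4}\log^\beta T\,\log^{3/2}y$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Role of the Assumptions}

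In two situations the tail factor can be deleted at every confidence level.

\begin{proposition}
\label{prop:none}
In each of the following cases, $Y_T=\cO(\Sigma_2+L)$ with probability at
least $1-\delta$.
\begin{enumerate}
\item[(i)] The problem is admissible and $\eta_t=\eta_0/t$ with
  $\eta_0\le1/2$.
\item[(ii)] $S\sim P^n$, almost every $S$ gives an admissible problem, and
  $\eta_t\le\eta_0t^{-a}$ for some $a>0$.
\end{enumerate}
\end{proposition}

The proof of (ii) shows that the almost-sure version of
Assumption~\ref{asm:noise} bounds the noise by a constant during the first
$n/2$ steps. This is why we study heavy tails on a fixed dataset.

\begin{remark}[The bound $b'$ is needed]
Let $\delta\le1/2$, $n=\lfloor1/\delta\rfloor$ and
$M=K\Psi_\beta^{-1}(n/2)$. Take the two losses $w^2/2\pm Mw$ and $n-2$ copies
of $w^2/2$. This is the usual one-outlier example. It is admissible except
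that $M$ may exceed $b'$. With probability $2/n>\delta$ we have
$Y_2=\eta_2\eta_1^2M^2$, and $M^2\asymp\exp(2\log^{1/\beta}(1/\delta))$. So
the dependence of the tail factor in \eqref{eq:source} on $\delta$ cannot be
improved over admissible problems by a bound that is uniform in $b'$.
\end{remark}

\section{Conclusion}

When the sample losses are smooth and their gradients are bounded at the
initial point, the noise tail sets the probability of one outlier, and the
schedule sets the number of outliers needed for a failure. Together they
determine the worst-case tail of SGD. Among the schedules $t^{-a}$ with
$0<a\le1$, the exponent $1/\beta$ in \eqref{eq:source} is optimal exactly
when $a<1/3$.

Our bounds match up to constant factors in the exponent, and we have not
identified those constants. The examples depend on the horizon and on the
level $y$. Those of Theorems~\ref{thm:poly} and~\ref{thm:flat} have
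$\log n=\cO(\log^\beta T)$. A dataset of this size is needed for noise that
is polynomially large in $T$, because Assumption~\ref{asm:noise} implies
$\|\epsilon_t\|\le K\Psi_\beta^{-1}(n)$. We leave open the sharp tails under
the Polyak--{\L}ojasiewicz condition and for clipped SGD.

\clearpage
\appendix
\section*{Appendix}

Appendix~\ref{app:general} recalls standard facts.
Appendices~\ref{app:traj} and~\ref{app:saw} develop the tools for the upper
and lower bounds, and Appendices~\ref{app:main}--\ref{app:none} apply them.

\section{General Lemmas}
\label{app:general}

Since $x^2/(1+\Psi_\beta(x))$ is bounded, Assumption~\ref{asm:noise} and
Markov's inequality give a constant $\sigma=\sigma(\beta,K)$ with
\begin{equation}
  \EE[\|\epsilon_t\|^2\mid\cF_{t-1}]\le\sigma^2,\qquad
  \PP(\|\epsilon_t\|>x\mid\cF_{t-1})\le2\exp(-\log^\beta(1+x/K)).
  \label{eq:tail}
\end{equation}
Let $D_t=F(w_t)-F^\star$. Smoothness and $\eta_t\le1/2$ give the usual
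inequalities \citep{ghadimi2013,tong2026}
\begin{equation}
  \|g_t\|^2\le2D_t,\qquad
  D_{t+1}\le D_t-\tfrac12\eta_t\|g_t\|^2-\eta_t\inner{\epsilon_t}{g_t}
  +\eta_t^2\|\epsilon_t\|^2 .
  \label{eq:descent}
\end{equation}
We also use the Bernstein form of an inequality of Pinelis.

\begin{lemma}[{\citealp[Theorem~3.4]{pinelis1994}}]
\label{lem:pinelis}
Let $X_1,\dots,X_T$ be martingale differences in $\RR^d$ with $\|X_t\|\le r$
and $\sum_t\EE[\|X_t\|^2\mid\cF_{t-1}]\le V$ almost surely. For $L>0$, with
probability at least $1-2e^{-L}$,
$\max_t\|\sum_{s\le t}X_s\|\le\sqrt{2VL}+rL$.
\end{lemma}

\section{Inequalities for the SGD Trajectory}
\label{app:traj}

Fix deterministic thresholds $M_t>0$ and numbers
$p_t\ge\PP(\|\epsilon_t\|>M_t\mid\cF_{t-1})$. Set
\[
  p=\sum_{t\le T}p_t,\quad H=\max_{t\le T}\eta_tM_t^2,\quad
  J=\{t\in[T]:\|\epsilon_t\|>M_t\},\quad
  \xi_t=\epsilon_t\mathbf 1_{t\notin J}.
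\]
The first lemma handles the noise below the thresholds. It is a standard
truncation argument, in which the variance of the cross term is absorbed into
$Y_t$ as in \citet{madden2024}.

\begin{lemma}
\label{lem:small}
Suppose $p\le1$. Then $\PP(|J|>N)\le p^{N+1}$ for every integer $N\ge0$.
Moreover, there is a constant $C_0\ge1$ such that for every $L\ge1$, with
probability at least $1-5e^{-L}$, for all $0\le t\le T$,
\begin{align}
  \Delta_0+\sum_{s\le t}\big(\eta_s^2\|\xi_s\|^2-\eta_s\inner{\xi_s}{g_s}\big)
  &\le\tfrac14Y_t+B_0, & B_0&:=C_0(1+\Sigma_2+HL), \label{eq:small1}\\
  b'+\Big\|\sum_{s\le t}\eta_s\xi_s\Big\|&\le W,
  & W&:=C_0\big(1+\sqrt{L\Sigma_2}+L\sqrt{\eta_1H}\big). \label{eq:small2}
\end{align}
\end{lemma}

\begin{proof}
By successive conditioning, a fixed set $I$ lies in $J$ with probability at
most $\prod_{t\in I}p_t$. Summing over the sets of size $N+1$ proves the
first claim.

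Let $\bar\xi_t=\EE[\xi_t\mid\cF_{t-1}]$. The noise is centered, so
Cauchy--Schwarz gives $\|\bar\xi_t\|\le\sigma\sqrt{p_t}$. Therefore
\[
  \sum_{s\le t}\eta_s|\inner{\bar\xi_s}{g_s}|\le\tfrac18Y_t+\sigma^2,
  \qquad \sum_{s\le T}\eta_s\|\bar\xi_s\|\le\sigma\sqrt{\Sigma_2}.
\]
Let $Z_t=-\sum_{s\le t}\eta_s\inner{\xi_s-\bar\xi_s}{g_s}$. By Hoeffding's
lemma, $\exp(\lambda Z_t-\lambda^2HY_t/2)$ is a supermartingale. Take
$\lambda=1/(4H)$. By Ville's inequality, $Z_t\le Y_t/8+4HL$ for all $t$,
except with probability $e^{-L}$.

Next apply Lemma~\ref{lem:pinelis} to the centered versions of
$\eta_s^2\|\xi_s\|^2$, with $r=H$ and $V=H\sigma^2\Sigma_2$. This gives
$\sum_s\eta_s^2\|\xi_s\|^2\le2\sigma^2\Sigma_2+2HL$, and \eqref{eq:small1}
follows. Finally, apply it to $\eta_s(\xi_s-\bar\xi_s)$, with
$r=2\sqrt{\eta_1H}$ and $V=\sigma^2\Sigma_2$, to obtain \eqref{eq:small2}.
Each of these two applications fails with probability at most $2e^{-L}$.
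\end{proof}

The next lemma is deterministic and is the main step of the upper bounds. It
allows the large noise values to have any times, directions and sizes
compatible with \eqref{eq:growth}.

\begin{lemma}[Amplification by $N$ large values]
\label{lem:amp}
Consider a run on which \eqref{eq:small1} and \eqref{eq:small2} hold and
$|J|\le N$. Let $B\ge B_0$ and $\Lambda\ge1$ satisfy $W\le\Lambda\sqrt B$,
and put $X=2\Lambda\eta([N])+7\min\{\cA(N),\cA'(N)\}$. Then
\[
  Y_T\le4Be^{2X},\qquad
  \max_{t\le T+1}\|w_t\|\le\big(\Lambda+\sqrt{8\Sigma_1}\big)\sqrt B\,e^X .
\]
\end{lemma}

\begin{proof}
Define
\[
  \rho_t=\sqrt B+\sum_{s\in J,\,s<t}\eta_s\|\epsilon_s\|,\qquad
  r_t=\frac{\rho_{t+1}}{\rho_t}-1,\qquad
  v_t=\frac1{\rho_t}\sum_{s<t}\eta_s\rho_{s+1}\le\eta([t-1]).
\]
One can think of $v_t$ as the time available for travel since $\rho$ last
doubled.

\emph{Risk.} Summing \eqref{eq:descent} and using \eqref{eq:small1} gives
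\[
  D_{t+1}+\tfrac14Y_t\le B+\sum_{s\in J,\,s\le t}
  \big(\eta_s\|\epsilon_s\|\|g_s\|+\eta_s^2\|\epsilon_s\|^2\big).
\]
If $D_s\le\rho_s^2$, then $\|g_s\|\le2\rho_s$, and the term of index $s$ is
at most $\rho_{s+1}^2-\rho_s^2$. By induction,
\begin{equation}
  D_{t+1}+\tfrac14Y_t\le\rho_{t+1}^2\qquad(0\le t\le T).
  \label{eq:energy}
\end{equation}

\emph{Distance.} By \eqref{eq:energy},
$\sqrt{Y_s}+\sqrt{Y_{s-1}}\le4\rho_{s+1}$. Hence
\[
  \sum_{s<t}\frac{\eta_s\|g_s\|^2}{\rho_{s+1}}
  \le4\sum_{s<t}\big(\sqrt{Y_s}-\sqrt{Y_{s-1}}\big)\le8\rho_t ,
\]
and Cauchy--Schwarz yields $\sum_{s<t}\eta_s\|g_s\|\le\sqrt{8v_t}\,\rho_t$.
Split $w_t$ into the contributions of the $g_s$, of the $\xi_s$, and of the
noise at times in $J$. With \eqref{eq:small2} this gives
\begin{equation}
  b'+\|w_t\|\le\sqrt{8v_t}\,\rho_t+\Lambda\rho_1+(\rho_t-\rho_1)
  \le\big(\Lambda+\sqrt{8v_t}\big)\rho_t .
  \label{eq:dist}
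\end{equation}
In view of \eqref{eq:energy} and \eqref{eq:dist}, it remains to show that
$\log(\rho_{T+1}/\rho_1)\le X$. We may assume $N\ge1$.

\emph{Growth of $\rho$.} For $t\notin J$ we have $r_t=0$. For $t\in J$,
\eqref{eq:growth} and \eqref{eq:dist} give
$r_t\le2\Lambda\eta_t+6\eta_t\sqrt{v_t}$. Put
$q_t=\min\{r_t,6\eta_t\sqrt{v_t}\}$. Since $\eta(J)\le\eta([N])$,
\begin{equation}
  \log\frac{\rho_{T+1}}{\rho_1}
  \le2\Lambda\eta([N])+\sum_{t\in J}\log(1+q_t).
  \label{eq:logrho}
\end{equation}
The last sum is at most $6\cA'(N)$. To bound it by $7\cA(N)$, we use that
growth of $\rho$ depletes $v$. Indeed, $v_{t+1}=v_t/(1+r_t)+\eta_t$ and
$v_1=0$. So the numbers $\mu_t:=v_tr_t/(1+r_t)=v_t-v_{t+1}+\eta_t$ satisfy
\begin{equation}
  \sum_{s\le t}\mu_s\le\sum_{s\le t}\eta_s\qquad(t\le T).
  \label{eq:budget}
\end{equation}
The inequality $\log(1+q)\le q/\sqrt{1+q}$ for $q\ge0$ gives
\[
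  \log^3(1+q_t)\le q_t^2\,\frac{q_t}{1+q_t}\le36\,\eta_t^2\mu_t .
\]
By H\"older's inequality and \eqref{eq:budget},
\[
  \sum_{t\in J,\,t\le N}(\eta_t^2\mu_t)^{1/3}\le\eta([N])\le\cA(N).
\]
For the later times, suppose $N<T$. Summation by parts in \eqref{eq:budget},
with the nonincreasing weights $\min\{\eta_t,\eta_N\}^2$, shows that
$\sum_{t>N}\eta_t^2\mu_t\le\eta_N^2\,\eta([N])+\sum_{t>N}\eta_t^3$. Using
$|J|\le N$ and $N\eta_N\le\eta([N])$, we obtain
\[
  \sum_{t\in J,\,t>N}(\eta_t^2\mu_t)^{1/3}
  \le N^{2/3}\Big(\eta_N^2\,\eta([N])+\sum_{t>N}\eta_t^3\Big)^{1/3}\le\cA(N).
\]
The last sum in \eqref{eq:logrho} is therefore at most
$2\cdot36^{1/3}\cA(N)\le7\cA(N)$.
\end{proof}

\section{The Sawtooth Construction}
\label{app:saw}

All lower bounds use one family of problems, with two outliers and $n-2$
identical samples. On the bad run, the iterate slides down a gentle slope
during an interval $I_j$. During the next interval $J_j$, repeated draws of
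one outlier push it up a steep tooth.

Let $k\ge1$, and let $I_0,I_1,J_1,\dots,I_k,J_k,I_{k+1}$ be consecutive
intervals of integers that partition an initial segment of $[T]$. Only $I_0$
may be empty. In the lower bounds, $J$ denotes $\bigcup_jJ_j$. Let $\eta_*$
be the first step size of $I_1$, and put
\[
  \tau_j=\eta(I_j),\qquad \pi_j=\prod_{t\in J_j}(1+\eta_t/2)-1,\qquad
  c_0=\min\{1,\Delta_0/2,b'^2,G^2\}.
\]
Note that $\pi_j\ge\eta(J_j)/2$ and $\pi_j\ge e^{\eta(J_j)/3}-1$.

\begin{lemma}
\label{lem:saw}
Suppose $\tau_1,\dots,\tau_{k+1}\ge4$. Let $E_1=c_0/(1+\tau_0/\tau_1)$, and
let $E_2,\dots,E_{k+1}$ satisfy
\begin{equation}
  1\le E_{j+1}/E_j\le\tau_j\pi_j^2/128\qquad(j\in[k]).
  \label{eq:gain}
\end{equation}
Then, for a constant $C_1$, there is an admissible problem with $d=1$ and
\begin{equation}
  \PP(Y_T\ge E_{k+1})\ge
  \exp\Big(-C_1|J|\big(\log T+\eta(J)+\log(1+E_{k+1})\big)^\beta\Big).
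  \label{eq:sawprob}
\end{equation}
The problem is capped if $\eta_*\Gamma\le G$, where
\[
  \Gamma:=\max\Big\{\max_{j\in[k+1]}\sqrt{E_j/\tau_j},\
  \max_{j\in[k]}\frac{8E_{j+1}}{\pi_j\sqrt{\tau_jE_j}}\Big\}
  \le\sqrt{E_{k+1}} .
\]
Both properties persist when the schedule is continued beyond $T$.
\end{lemma}

\begin{proof}
\emph{The path.} Put $s_j=\sqrt{E_j/\tau_j}$ for $j\ge1$, and put $s_0=s_1$,
$x^\circ=s_1\tau_0$ and $\bar x=x^\circ-2s_1$. Define $x_1=0$ and
\[
  x_{t+1}=x_t+\eta_ts_j\quad(t\in I_j),\qquad
  x_{t+1}=x_t+\tfrac12\eta_t(x_t-\bar x)\quad(t\in J).
\]
Let $U_1$ be the closed segment covered during $I_0\cup I_1$, let $U_j$ for
$j\ge2$ be the one covered during $I_j$, and let $V_j$ be the one covered
during $J_j$. The left endpoint of $V_j$ is at least $\bar x+s_j\tau_j$. By
\eqref{eq:gain}, the length $\lambda_j$ of $V_j$ therefore satisfies
\begin{equation}
  \lambda_j\ge\pi_j\sqrt{\tau_jE_j}\ge\sqrt{128E_{j+1}}
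  \ge16\max\{s_j,s_{j+1}\}.
  \label{eq:width}
\end{equation}
These inequalities and $\tau_j\ge4$ also give $\Gamma\le\sqrt{E_{k+1}}$.

\emph{The risk.} Let $\phi_j$ be the symmetric tent of height
$8E_{j+1}/\lambda_j$ whose base is the middle half of $V_j$. Its area is
$2E_{j+1}$ and its slope is $32E_{j+1}/\lambda_j^2\le1/4$. Define
\[
  f(x)=\sum_{j=1}^k\phi_j(x)
  -\sum_{j=1}^{k+1}\big(s_j-\tfrac14\operatorname{dist}(x,U_j)\big)_+,
  \qquad F(x)=\int_0^xf .
\]
By \eqref{eq:width}, the supports of the tents and trapezoids have disjoint
interiors. Hence $f$ is $\frac14$-Lipschitz, $f=-s_j$ on $U_j$, and
$|f|\le\Gamma$.

For $j\ge2$, trapezoid $j$ has area $s_j^2(\tau_j+4)\le2E_j$, which is the
area of the tent before it. The part of the first trapezoid in $[0,\infty)$
has area $s_1^2(\tau_0+\tau_1+2)\le2c_0\le\Delta_0$. Also $F\ge0$ on
$(-\infty,0]$. Thus $F\ge F(0)-\Delta_0$ everywhere. The minimum is attained
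because $f$ has compact support.

\emph{The samples.} Let $\Pi$ be the projection onto $[x^\circ,\max V_k]$,
and let $h(x)=(\Pi(x)-\bar x)/2$. Choose losses with
\[
  \ell_1'=-h,\qquad \ell_2'=2f+h,\qquad \ell_i'=f\quad(3\le i\le n).
\]
These derivatives are $1$-Lipschitz and have average $f$. On $[0,x^\circ]$
they all equal $-s_1$, and $s_1\le\min\{b',G\}$. So
Assumption~\ref{asm:smooth} holds.

The noise is $\mp(f+h)$ for the two outliers and zero otherwise. We have
\[
  0<h\le\tfrac12e^{\eta(J)/2}\Big(2s_1+\sum_{j=1}^ks_j\tau_j\Big),\qquad
  s_j\le\tfrac12\sqrt{E_{k+1}},\qquad 8\le\sum_{j=1}^{k+1}\tau_j\le T/2 .
\]
It follows that $|f+h|\le M:=Te^{\eta(J)}\sqrt{E_{k+1}}$. Take
$n=4T+\lceil2\Psi_\beta(M/K)\rceil$. Then the Orlicz bound of
Assumption~\ref{asm:noise} holds at every point of $\RR$.

During $I_0$ every run follows $(x_t)$, so $|g_t|=s_1$. Afterwards
$\eta_t|g_t|\le\eta_*\Gamma$. This proves the claims about the cap and about
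continuing the schedule.

\emph{The bad run.} Suppose $j_t=1$ for $t\in J$ and $j_t\ge3$ for all other
$t\le T$. Then $w_t=x_t$ up to the end of $I_{k+1}$, so
$Y_T\ge s_{k+1}^2\tau_{k+1}=E_{k+1}$. This event has probability at least
$n^{-|J|}(1-2/n)^T\ge\frac12n^{-|J|}$. Since
$\log n=\cO\big((\log T+\eta(J)+\log(1+E_{k+1}))^\beta\big)$,
\eqref{eq:sawprob} follows.
\end{proof}

\section{Proofs of the Main Results}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $u_0\ge2$ with $\beta u_0^{\beta-1}\ge8$. Put
$u=u_0+(L/(N+1))^{1/\beta}$ and $M_t=Ke^ut^{1/4}$. By convexity,
$(u+\frac14\log t)^\beta\ge u^\beta+2\log t$. So \eqref{eq:tail} allows
$p_t=2e^{-u^\beta}t^{-2}$, and then $p\le4e^{-u^\beta}\le e^{-L/(N+1)}$. By
Lemma~\ref{lem:small}, the hypotheses of Lemma~\ref{lem:amp} hold with
probability at least $1-6e^{-L}=1-\delta$.

Since $t\eta_t^2\le\Sigma_2$, we have $H\le K^2e^{2u}\sqrt{\Sigma_2}$. Take
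$\Lambda=1$ and $B=\max\{B_0,W^2\}=\cO(L^2e^{2u}(1+\Sigma_2))$. Both $\cA(N)$
and $\cA'(N)$ are at least $\eta([N])$, so $X\le9\min\{\cA(N),\cA'(N)\}$.
Lemma~\ref{lem:amp} now gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
For $N\ge T$ we have $\cA(N)=\Sigma_1$, so $\Phi\le\Sigma_1$. Taking $N=0$
shows that $\Phi\le L^{1/\beta}$.

(i) If $\Phi=\Sigma_1$, then \eqref{eq:growth} gives
$Y_T\le b'^2\Phi e^{2\Phi}$ on every run. Otherwise the infimum is attained
at some $N<T$, and so $L\le T\Phi^\beta$. Theorem~\ref{thm:upper} then gives
$Y_T=\cO(T^3\Phi^{2\beta}e^{18\Phi})$ with probability at least $1-\delta$.
Both bounds are at most $e^{C\Phi}$ when $C$ is large.

(ii) Let $N\ge1$ be the least integer with $\cA(N)\ge\Phi/2$. The definition
of $\Phi$, applied to $N-1$, gives $N\Phi^\beta\le2^\beta L$. Put
$u=\nu\Phi$. We first choose the constant $\nu>0$ small and then $C$ large,
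so that $u/\log(2T)$ is as large as needed. It suffices to apply
Lemma~\ref{lem:saw} with $I_0=\emptyset$ and
\begin{equation}
  |J|\le N,\qquad \eta(J)+\log(1+E_{k+1})\le6u,\qquad E_{k+1}\ge e^{u/4}.
  \label{eq:goal}
\end{equation}
Indeed, the probability in \eqref{eq:sawprob} is then at least
$\exp(-C_1(14\nu)^\beta L)\ge e^{-L/2}$. This exceeds $\delta=6e^{-L}$
because $L\ge\Phi^\beta$ is large.

\emph{Case 1: $\eta([N])\ge\Phi/4$.} Take $k=1$. Let $I_1,J_1,I_2$ be the
shortest successive intervals whose step sizes sum to at least $4$, $3u$ and
$4$. Their total is at most $3u+10\le\Phi/4$, so they fit in $[N]$. Since
$\pi_1\ge e^u-1$, the choice $E_2=e^u$ satisfies \eqref{eq:gain} and
\eqref{eq:goal}.

\emph{Case 2: $\eta([N])<\Phi/4$.} Put
$\theta=(N^{-1}\sum_{t>N}\eta_t^3)^{1/3}$. Then
$N\theta=\cA(N)-\eta([N])>\Phi/4>N\eta_N$, so $\eta_t\le\theta$ for $t>N$.
Also $N\theta^3\le\Sigma_3\le\Phi/4<N\theta$, so $\theta<1$.

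Let $R=4098$. Starting at $N+1$, cut the times into successive shortest
blocks with $\sum\eta_t^3\ge R\theta^2$. Each block has
$\sum\eta_t^3\le(R+1)\theta^2$. Hence there are at least
$N\theta/(R+1)-1\ge u+1$ complete blocks.

Call one of the first $\lfloor u\rfloor$ blocks \emph{good} if its last step
size is at least half its first. Block $\lfloor u\rfloor+1$ contains a step
size of at least $\theta T^{-1/3}$. So the step sizes of all earlier blocks
lie in $[\theta T^{-1/3},\theta]$, and at most $\frac13\log_2T$ of these
blocks fail to be good. The number $k$ of good blocks thus lies in $[u/2,u]$.

Let $m=\lceil1/\theta\rceil\le2/\theta$. Every block has at least
$R/\theta>m$ elements. Let $J_j$ consist of the last $m$ times of the $j$th
good block, and let $I_1,\dots,I_{k+1}$ be the remaining intervals of $[T]$.
If $\bar\eta$ is the first step size of that block, then
$\sum_{t\in J_j}\eta_t^3\le2\theta^2$ gives
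\[
  \tau_j\ge\frac{(R-2)\theta^2}{\bar\eta^2}\ge4,\qquad
  \pi_j\ge\frac{m\bar\eta}4\ge\frac{\bar\eta}{4\theta},\qquad
  \tau_j\pi_j^2\ge256 .
\]
Also $\tau_{k+1}\ge R$, because $I_{k+1}$ contains a complete block. So
$E_j=2^{j-1}c_0$ satisfies \eqref{eq:gain}. Finally,
$|J|=km\le2u/\theta\le8\nu N\le N$ and $\eta(J)\le km\theta\le2u$, and
\eqref{eq:goal} follows.
\end{proof}

\section{Step-Size Instantiations}
\label{app:inst}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\emph{Upper bound.} If $a<1/3$, take $N=0$. Otherwise take
$N=\lfloor L^{1-\beta/\gamma}\rfloor$. In all cases
$(L/(N+1))^{1/\beta}\le L^{1/\gamma}$. For $a=1/3$ we have
$\cA'(N)=\cO(N)=\cO(L^{1/\gamma})$. For $a>1/3$ we have
$\sum_{t>N}\eta_t^3=\cO(N^{1-3a})$, so
$\cA(N)=\cO(N^{1-a})=\cO(L^{1/\gamma})$. Theorem~\ref{thm:upper} gives a
constant $C_2$ with
\begin{equation}
  \PP\big(Y_T>(1+\Sigma_2)\exp(C_2L^{1/\gamma})\big)\le6e^{-L}.
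  \label{eq:polyupper}
\end{equation}
The condition on $y$ implies $1+\Sigma_2\le y^{1-\kappa/2}$. Choosing $L$
with $C_2L^{1/\gamma}=\frac\kappa3\log y$ proves the bound.

\emph{Lower bound.} Let $T'\le T$ be the least horizon with
$\eta([T'])^{1-\kappa}\ge y$. Then $\log T'\asymp\log y$ and
$Y_T\ge Y_{T'}$. By the last sentence of Lemma~\ref{lem:saw}, it is enough to
treat large $T$ and $y=\Sigma_1^{1-\kappa}\asymp T^{(1-a)(1-\kappa)}$.

In each case below $\tau_0/\tau_1=\cO(1)$, so $E_1\asymp1$. We let
$E_1,\dots,E_{k+1}=y$ be geometric, with ratio $q=(y/E_1)^{1/k}$. We check
\eqref{eq:gain}, the condition $\eta_*\Gamma\le G$, and the bounds
$\eta(J)=\cO(\log T)$ and $|J|=\cO(\log^{\gamma-\beta}T)$. Then
\eqref{eq:sawprob} completes the proof.

\emph{Case $a>1/3$.} Take $I_0=\emptyset$ and $k=1$. Let $I_1,J_1$ be the
shortest successive intervals whose step sizes sum to at least $4$ and
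$6\log T$, and let $I_2$ be the rest of $[T]$. Then
$|J|=\cO(\log^{1/(1-a)}T)$, $\pi_1\ge T^2-1$ and $\tau_2\ge\Sigma_1/2$. So
\eqref{eq:gain} holds. In $\Gamma$, the term $\sqrt{E_1/\tau_1}$ is at most
$G$, and the other two terms tend to zero.

\emph{Case $a=1/3$.} Let $t_0=\lceil T^{1-\kappa/2}\rceil$, $I_0=[t_0]$ and
$k+1=\lfloor\log_2(T/t_0)\rfloor$. Then $k\asymp\log T$ and $q=\cO(1)$. For
$j\le k$, let $J_j$ be the last $m$ times of the block $(2^{j-1}t_0,2^jt_0]$
and $I_j$ the rest of it. Let $I_{k+1}$ be the whole next block. For fixed
$m$ and large $T$, all $\tau_j\ge4$ and
\[
  \tau_j\pi_j^2\ge2^{j-2}t_0\cdot\frac{m^2}4\cdot\frac{\eta_0^3}{2^jt_0}
  =\frac{\eta_0^3m^2}{16}.
\]
A large constant $m$ therefore gives \eqref{eq:gain}, with
$\eta(J)\le|J|=km=\cO(\log T)$. Moreover
$\eta_*\Gamma\le\eta_*\sqrt y=\cO(T^{-\kappa/6})$.

\emph{Case $a<1/3$.} Fix $k$ with $1/k<\min\{1-3a,\kappa(1-a)\}$. Let
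$I_0=[\lfloor T/2\rfloor]$, and split the remaining times into $k+1$ blocks
of nearly equal length. For $j\le k$, let $J_j$ be the last time of block $j$
and $I_j$ the rest of it. Let $I_{k+1}$ be the last block. Then $|J|=k$,
$\tau_j\asymp T^{1-a}$ and $\pi_j\asymp\eta_*\asymp T^{-a}$. Since
$q=\cO(T^{1/k})=o(T^{1-3a})$, \eqref{eq:gain} holds. Finally,
$\eta_*\Gamma=\cO(\sqrt{qy/T^{1-a}})\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:factor}]
The upper bound is \eqref{eq:polyupper}. For the lower bound, fix $\kappa$ so
small that $y_T:=\Sigma_1^{1-\kappa}\ge(1+\Sigma_2)^{1+\kappa}$ for all large
$T$. This is possible because $0<a<1$. With $C$ from Theorem~\ref{thm:poly},
take the largest $T$ such that $C\log^\gamma y_T<\log(1/\delta)$. Then
$\log y_T\asymp\log^{1/\gamma}(1/\delta)$, and some capped problem has
$\PP(Y_T\ge y_T)>\delta$. Hence
$\cE(\delta)\ge y_T/(1+\Sigma_2)\ge y_T^{\kappa/2}$.
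\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Since $y_0\le y\le\Sigma_1\le\eta_0\sqrt T$, a large $y_0$ forces $T$ to be
large. All estimates below are uniform in $y$.

\emph{Upper bound on $Q_T(y)$.} Take $M_t=KT^{1/16}$. By \eqref{eq:tail} we
can arrange $p\le\exp(-c_1\log^\beta T)$ with $c_1=16^{-\beta}/2$. For a
small constant $\nu\in(0,1)$, put
\[
  N=\lfloor\nu T^{1/4}\log^{3/2}y\rfloor,\qquad
  L=c_1(N+1)\log^\beta T\le T^{1/4+o(1)} .
\]
By Lemma~\ref{lem:small}, Lemma~\ref{lem:amp} applies with probability at
least $1-6e^{-L}$. Here $\Sigma_2\le\eta_0^2$ and $H=\cO(T^{-3/8})$, so
$1\le B_0=\cO(1)$ and $1\le W\le T^{1/8+o(1)}$. Take $B=B_0$ and
$\Lambda=W$. Then $\Lambda\eta([N])\le T^{-1/8+o(1)}$. Also
$\Sigma_3\le\eta_0^3T^{-1/2}$, so \eqref{eq:cube} gives
$\cA(N)\le2\eta_0\nu^{2/3}\log y$. If $28\eta_0\nu^{2/3}\le1/2$, we obtain
$Y_T=\cO(\sqrt y)$, which is less than $y$ when $y_0$ is large. Thus
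$Q_T(y)\le6e^{-L}$, as required.

\emph{Lower bound on $Q_T(y)$.} Let $I_0=\emptyset$,
$k=\lceil\log(y/c_0)\rceil$ and $E_j=c_0e^{j-1}$, so that
$y\le E_{k+1}\le ey$. Take $k+1$ successive blocks of
$\lfloor T/(2k+2)\rfloor$ times, starting at $1$. Let
$m=\lceil RT^{1/4}\sqrt k\rceil$ for a constant $R$. For $j\le k$, let $J_j$
be the last $m$ times of block $j$ and $I_j$ the rest of it. Let $I_{k+1}$ be
the last block. For large $T$, each of $I_1,\dots,I_{k+1}$ has at least
$T/(8k)$ elements. Therefore
\[
  \tau_j\ge\frac{\eta_0\sqrt T}{16k}\ge4,\qquad
  \pi_j\ge\frac{m\eta_0}{4\sqrt T},\qquad
  \tau_j\pi_j^2\ge\frac{\eta_0^3R^2}{256}.
\]
A large $R$ gives \eqref{eq:gain}. The problem is capped because
$\eta_*\sqrt{E_{k+1}}=\cO(T^{-1/4})$. Finally,
$|J|=km=\cO(T^{1/4}\log^{3/2}y)$ and $\eta(J)\to0$, so \eqref{eq:sawprob}
gives the claim.
\end{proof}

\section{Proof of the Bounds without a Tail Factor}
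\label{app:none}

\begin{proof}[Proof of Proposition~\ref{prop:none}]
It suffices to find deterministic $M_t$ with $\|\epsilon_t\|\le M_t$ almost
surely and $H=\cO(1)$. Then $J=\emptyset$, and Lemmas~\ref{lem:small}
and~\ref{lem:amp}, with $N=0$, $B=B_0$ and $\Lambda=W$, give
$Y_T\le4B_0=\cO(\Sigma_2+L)$.

(i) Here $\eta([t-1])\le\frac12(1+\log t)$. So \eqref{eq:growth} allows
$M_t=2b'\sqrt{et}$.

(ii) We show that $M_t=2K\Psi_\beta^{-1}(4t)$ is allowed. Since
$M_t=t^{o(1)}$, this gives $H=\cO(1)$, and the argument above applies
conditionally on $S$. Each index has probability $1/n$, so
Assumption~\ref{asm:noise} gives $\|\epsilon_t\|\le K\Psi_\beta^{-1}(n)$.
This settles the times $t>n/2$.

Let $t\le n/2$. Write $\omega(w)$ for the essential supremum of
$\|\nabla\ell(w;z)-\nabla\ell(w;z')\|$ under $P\otimes P$. By smoothness,
$\omega$ is $2$-Lipschitz. Considering a countable dense set of points $w$,
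we see that almost surely
$\|\nabla\ell_i(w)-\nabla\ell_{i'}(w)\|\le\omega(w)$ for all $w,i,i'$. Hence
$\|\epsilon_t\|\le\omega(w_t)$.

Now fix $j_1,\dots,j_{t-1}$ and condition on the samples with these indices.
This determines $w_t$, and at least $n/2+1$ samples remain independent with
law $P$. Suppose $\omega(w_t)>2K\Psi_\beta^{-1}(4)$. Then the law of
$\nabla\ell(w_t;z)$ gives positive mass to two balls that are more than
$2K\Psi_\beta^{-1}(4)$ apart. With positive conditional probability, each
ball contains at least $n/4$ of the sample gradients at $w_t$. One of the two
balls is at distance more than $K\Psi_\beta^{-1}(4)$ from $g_t$, and this
violates Assumption~\ref{asm:noise}. So
$\omega(w_t)\le2K\Psi_\beta^{-1}(4)\le M_t$ almost surely.
\end{proof}

\end{document}
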